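\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\def\x{{\mathbf x}}
\def\s{{\mathbf s}}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mB{{\mathbb B}}
\def\cH{{\mathcal H}}
\def\cX{{\mathcal X}}
\def\cP{{\mathcal P}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cR{{\mathcal R}}
\def\cT{{\mathcal T}}
\def\1{{\mathbf 1}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{CLuP relaxations of the SK model: convex radial landscapes\\ with optimizers orthogonal to the ground states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

We study the continuous relaxations of the zero-field Sherrington-Kirkpatrick (SK) ground state problem on which Stojnic's \emph{Controlled Loosening-up} (CLuP-SK) algorithm is built. The performance of that algorithm has been linked to a numerical observation: its loss, minimized over each sphere, has no spurious local minimum in the radius $r_x$. We prove this for every value of the barrier parameter. The limiting profile is strictly convex in $r_x^2$.

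Our main result is that the optimizers along this profile do not lead to the ground states. For each fixed $r_x<1$, and for each fixed barrier parameter, \emph{every} near optimizer of the relaxation is asymptotically orthogonal to \emph{every} near ground state. The same holds for any even continuous single-spin potential on $[-1,1]$ whose explicit boundary index $v$ exists and satisfies $r_x^2+v\neq 1$. This covers hard walls, logarithmic barriers, and entropic barriers. Rounding an exact optimizer to its signs therefore leaves a positive energy gap. Moreover, under a step size budget for its late stages, CLuP-SK cannot both attain the global minimum of its loss at a large barrier parameter and end at the ground state energy. The orthogonality results use the recently established full support of the zero-temperature Parisi measure, and the gaps are not quantified.

\vspace*{0.25in} \noindent {\bf Index Terms: SK model; CLuP algorithm; Continuous relaxations; Chaos; Parisi formula}.

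\section{Introduction}

Let $G\in\mR^{n\times n}$ have independent standard normal entries, and set
\begin{equation}
\cH(\x)\triangleq\frac{\x^TG\x}{\sqrt{2n}},\qquad \mB^n\triangleq\Big\{\s\in\mR^n \,\Big|\, \s_i^2=\frac1n\Big\}.
\end{equation}
The ground state problem of the SK model \cite{SK} is to maximize $\cH$ over $\mB^n$. As $n\to\infty$ the maximum converges to a constant $\xi_*\approx0.763$.

A common practical approach replaces $\mB^n$ by the solid cube, adds a single-spin potential, and gradually pushes the optimizer toward the vertices. Mean-field annealing and coherent Ising machines are of this kind. So is the CLuP-SK algorithm of Stojnic \cite{Sto}, which reaches $0.758$ at $n=8000$ with plain gradient descent. The analysis in \cite{Sto} computes the \emph{global} optimum of the relaxation at each radius. It finds numerically that the resulting curve has no spurious local optima, and that the iterates stay close to it. This suggests that one can follow the global optimizers of the relaxation all the way to a ground state.

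We prove the claim about the curve, and we show that the suggested mechanism fails. The optimal \emph{values} of the relaxations converge to $\xi_*$. Their \emph{optimizers} are orthogonal to all near ground states, even at radius $0.999$.

\section{Relaxed SK models --- mathematical preliminaries and prior work}

Throughout, $\x$ lies in the solid cube $\{\x_i^2\le 1/n\}$. We write $\cX(r_x)$ for the part of this cube with $\|\x\|_2=r_x$, and put $q=r_x^2$. A \emph{potential} is an even continuous function $V:[-1,1]\to\mR\cup\{+\infty\}$ that is finite on $(-1,1)$. For $q\in(0,1)$ set
\begin{equation}
V(\x)\triangleq\frac1n\sum_{i=1}^nV(\sqrt n\,\x_i),\qquad \cH_V\triangleq\cH-V,\qquad
E_V(q)\triangleq\lim_{n\to\infty}\mE\max_{\x\in\cX(\sqrt q)}\cH_V(\x).
\end{equation}
The limit exists by Lemma \ref{lem:formula}. The \emph{CLuP-SK model} of \cite{Sto} is the case $V=0$, with ground state energy $\xi(r_x)=E_0(r_x^2)$. The \emph{CLuP-SK algorithm} applies gradient descent to
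\begin{equation}\label{eq:loss}
\bar f(\x;t_{0x})\triangleq-t_{0x}\|\x\|_2-\log\big(\cH(\x)-0.9\|\x\|_2^2+\kappa\big)+b(\x),\qquad b(y)\triangleq-\log(1-y^2),
\end{equation}
and multiplies $t_{0x}$ by a factor $\bar c>1$ between stages. Here $\kappa>0$ is fixed, and $\bar f=+\infty$ where a logarithm is undefined. The two radial landscapes studied in \cite{Sto} are
\begin{equation}\label{eq:profiles}
f_b(r_x)\triangleq-t_{0x}r_x-\log\big(\xi(r_x)-0.9r_x^2+\kappa\big),\qquad
\bar f_b(r_x)\triangleq\lim_{n\to\infty}\min_{\x\in\cX(r_x)}\bar f(\x;t_{0x}),
\end{equation}
with the limit taken in probability. We call $\s\in\mB^n$ an \emph{$\eta$-ground state} if $\cH(\s)\ge\xi_*-\eta$.

We also need a measure of how steep $V$ is at the boundary. For a standard normal $Z$, let
\[
I(y)\triangleq\max\{\mE[\sigma Z] \mid \sigma\in\{\pm1\}\text{ random},\ \mE\sigma=y\}
\]
be the Gaussian isoperimetric function. The maximum is attained by a threshold function of $Z$. The function $I$ is concave, and $I(y)\sim(1-y)\sqrt{2\log(1/(1-y))}$ as $y\uparrow1$. The \emph{boundary index} of $V$ is $v(V)=\infty$ if $V(1)=\infty$, and otherwise
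\begin{equation}
v(V)\triangleq\lim_{y\uparrow1}\left(\frac{(V(1)-V(y))_+}{I(y)}\right)^2\in[0,\infty],
\end{equation}
whenever the limit exists. Lipschitz potentials, including $V=0$, have index $0$. Positive multiples of $b$ and of the negative binary entropy have index $\infty$.

\subsection{Prior work}

\noindent\underline{\emph{\textbf{Variational formulas:}}} Parisi's formula \cite{Par} was proved by Guerra and Talagrand \cite{Gue,Tal}. It was extended to zero temperature by Auffinger and Chen \cite{AC17}, and to general and vector spins by Panchenko \cite{Pan05,Pan18}. We use its stochastic control representation \cite{AC15,JT} in a martingale form close to Mourrat's \cite{Mou}. Lopatto \cite{Lop} recently proved full replica symmetry breaking in the low temperature phase. H.-B. Chen \cite{Che} proved that the zero-temperature Parisi measure has full support (see also \cite{OAI}). That preprint is an input to Theorems \ref{thm:orth} and \ref{thm:alg} below.

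\noindent\underline{\emph{\textbf{Algorithms:}}} Following Subag's work on spherical models \cite{Sub}, incremental message passing \cite{Mon,AMS,Sel} and potential Hessian ascent \cite{JSS} were shown to reach $\xi_*-\epsilon$ under full support. These methods are designed from the Parisi solution. The second one uses the generalized TAP potential of \cite{CPS}. Annealing of a generic soft-spin potential was studied by physics methods in \cite{YMG}.

\noindent\underline{\emph{\textbf{Chaos:}}} Perturbing the disorder makes low energy states orthogonal \cite{Cha,CHL}. For chaos in temperature see \cite{RC,Pan16}, and for overlaps in unperturbed even models see \cite{AL}. In our setting the disorder is the same in both systems, the temperature is zero, and only the single-spin potential changes. We know of no earlier orthogonality result in this setting.

\subsection{Our contributions}

The first theorem confirms the landscape prediction of \cite{Sto}.

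\begin{theorem}[Radial convexity]\label{thm:convex}
(a) Let $V$ be a potential that is differentiable on $(-1,1)$, with $V'$ convex on $[0,1)$. Then $E_V$ is concave on $(0,1)$.

(b) For all $t_{0x},\kappa>0$, both functions in (\ref{eq:profiles}) are finite and strictly convex in $q=r_x^2$ on the interval $\{q\in(0,1)\mid E_0(q)-0.9q+\kappa>0\}$, and equal $+\infty$ for the other $q\in(0,1)$. In particular, neither has a finite local minimum that is not global.
\end{theorem}

The second theorem is the main result.

\begin{theorem}[Orthogonality]\label{thm:orth}
Let $q\in(0,1)$, and let $V$ be a potential whose boundary index exists and satisfies
\[
q+v(V)\ne1 .
\]
For every $\epsilon>0$ there is $\eta>0$ such that, for large $n$, the following holds with probability at least $1-e^{-\eta n}$. For every $\eta$-ground state $\s$ and every $\x$ with $|\|\x\|_2^2-q|\le\eta$ and $\cH_V(\x)\ge E_V(q)-\eta$,
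\[
|\s^T\x|\le\epsilon .
\]
In particular, this applies to the CLuP-SK model at every $r_x\in(0,1)$.
\end{theorem}

No convexity of $V$ is required, and nothing is assumed about the replica symmetry breaking of the relaxed model. The condition $q+v(V)\neq1$ cannot be dropped, as the TAP potential shows (Section \ref{sec:end}).

The sign vector $\s=\sgn(\x)/\sqrt n$ satisfies $\s^T\x\ge\|\x\|_2^2$. Hence rounding an exact optimizer of the relaxation misses $\xi_*$ by a constant. So does any postprocessing, efficient or not, that keeps an overlap bounded away from zero with its input. The third theorem transfers this to the CLuP-SK loss.

\begin{theorem}[CLuP-SK]\label{thm:alg}
Fix $\kappa>0$. Call $\x$ an $\eta$-minimizer at $t_{0x}$ if $\bar f(\x;t_{0x})\le\min\bar f(\cdot\,;t_{0x})+\eta$.

(a) For all $t_{0x},\epsilon>0$ there is $\eta>0$ such that, with probability tending to one, $|\s^T\x|\le\epsilon$ for every $\eta$-minimizer $\x$ at $t_{0x}$ and every $\eta$-ground state $\s$.

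(b) Fix $\bar c>1$ and $A>0$. For every sufficiently large $t_{0x}$ there is $\eta>0$ such that the following holds with probability tending to one. Start from any $\eta$-minimizer at $t_{0x}$ and run any number of further stages, with parameters $t_j=\bar c^{\,j}t_{0x}$. Suppose that each gradient step of size $d$ lowers the loss by at least $\frac d2\|\nabla\bar f\|_2^2$, and that the step sizes in stage $j$ sum to at most $At_j^{-3/2}$. Then the sign vector of the last iterate has energy less than $\xi_*-\eta$.
\end{theorem}

The budget in (b) allows $A\sqrt{t_j}$ steps of size $t_j^{-2}$, which is the inverse curvature scale of the barrier wells. It places no restriction on how the starting point was found.

To prove Theorem \ref{thm:orth} we couple the two systems and give the relaxed one a vanishing weight, as in the Franz--Parisi potential \cite{FP}. We choose the parameters of Guerra's bound by Brouwer's theorem. Full support makes the Parisi martingale an isometry, and Bessel's inequality then shows that the bound does not exceed the uncoupled value. Equality would force the two Parisi PDE solutions to have the same gradient at some time. The boundary index rules that out.

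\section{Connecting relaxed models and Parisi functionals}

Primes on $\Psi$, $\psi$ and $\Phi$ denote spatial derivatives. A star denotes the Legendre transform in the spatial variable. The letter $K$ denotes constants that may change from line to line.

\subsection{The functional of a relaxed model}

Fix a potential $V$ and $q\in(0,1)$. For $\lambda\in\mR$ and a bounded nondecreasing $\zeta:[0,q]\to[0,\infty)$, let $\Psi=\Psi_{\lambda,\zeta}$ solve
\begin{equation}\label{eq:pde}
\partial_s\Psi+\tfrac12\big(\Psi''+\zeta(s)(\Psi')^2\big)=0,\qquad
\Psi(q,x)=\psi_\lambda(x)\triangleq\max_{|y|\le1}\Big(xy-V(y)-\frac\lambda2y^2\Big),
\end{equation}
and set
\begin{equation}
\cP(\lambda,\zeta)\triangleq\Psi(0,0)+\frac{\lambda q}2-\frac12\int_0^qs\zeta(s)\,ds .
\end{equation}
We use the standard theory of this equation \cite{JT,AMS}. The solution is even, convex and $1$-Lipschitz in $x$, and it is Lipschitz in $\zeta\in L^1$. For $T<T'<q$, its spatial derivatives of positive order are continuous on $[0,T]\times\mR$, with bounds that depend only on the order, on $T'-T$, and on $\zeta(T')$.

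Let $W$ be a Brownian motion for a filtration $(\cG_r)$, and let $Y_s$ be integrable and $\cG_s$-measurable. A \emph{control} is a $\cG_q$-measurable $m\in[-1,1]$. Put $m_r=\mE[m|\cG_r]$ and $dY_r=\zeta(r)m_r\,dr+dW_r$ for $r\geq s$. It\^o's formula for $\Psi(r,Y_r)$ and the inequality $\psi_\lambda(Y_q)\ge mY_q-V(m)-\lambda m^2/2$ give
\begin{equation}\label{eq:control}
\mE\Psi(s,Y_s)\ge\mE\Big[m(Y_s+W_q-W_s)-V(m)-\frac\lambda2m^2\Big]
+\frac12\int_s^q\zeta(r)\,\mE\Big[m_r^2+\big(m_r-\Psi'(r,Y_r)\big)^2\Big]dr .
\end{equation}
The \emph{optimal control} is $m=\psi_\lambda'(Y_q)$, where $dY_r=\zeta\Psi'(r,Y_r)dr+dW_r$. We use it only when $Y_q$ has a density. It satisfies $m_r=\Psi'(r,Y_r)$ and gives equality in (\ref{eq:control}). By Girsanov's formula and dominated convergence, its moments depend continuously on the parameters. In particular,
\begin{equation}\label{eq:max}
\cP(\lambda,\zeta)=\max_m\Big\{\mE[mW_q-V(m)]+\frac\lambda2(q-\mE m^2)+\frac12\int_0^q\zeta(r)(\mE m_r^2-r)\,dr\Big\},
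\end{equation}
and the directional derivatives of $\cP$ are obtained by freezing the optimal control.

\begin{lemma}\label{lem:formula}
The minimum $P_k(q)\triangleq\min\{\cP(\lambda,\zeta)\mid\lambda\in\mR,\ \zeta\le k\}$ is attained and is continuous in $q$. The limit $E_V(q)$ exists, and $P_k(q)\downarrow E_V(q)$ as $k\to\infty$.
\end{lemma}
\begin{proof}
A constant control $m=y$ in (\ref{eq:max}) gives
\begin{equation}\label{eq:coercive}
\cP(\lambda,\zeta)\ge-V(y)+\frac{q-y^2}2\Big(\lambda-\int_0^q\zeta\Big)+\frac12\int_0^q(q-s)\zeta(s)\,ds .
\end{equation}
Take $y^2=0$, $q$ and $(1+q)/2$. It follows that $|\lambda-\int\zeta|$ and $\int(q-s)\zeta$ are bounded on sublevel sets of $\cP$, locally uniformly in $q$. Attainment and continuity follow by compactness.

Let $\beta$ be large. Cut $[-1,1]$ into $O(\beta^2)$ intervals of length at most $\beta^{-2}$. In each one pick a point of $(-1,1)$ at which $V$ is within $\beta^{-2}$ of its minimum over the interval, and let $S$ be the set of these points. Panchenko's formula \cite{Pan05,Pan18} states that
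\begin{equation}\label{eq:pan}
F_\beta\triangleq\lim_{\delta\downarrow0}\lim_{n\to\infty}\frac1{\beta n}\mE\log\sum_{\sqrt n\x\in S^n,\ |\|\x\|_2^2-q|<\delta}e^{\beta n\cH_V(\x)}
=\inf_{\lambda,\ \zeta\le\beta}\cP_\beta(\lambda,\zeta).
\end{equation}
The inner limit may be read as either $\liminf$ or $\limsup$. The functional $\cP_\beta$ is $\cP$ with terminal condition $\beta^{-1}\log\sum_{y\in S}e^{\beta(xy-V(y)-\lambda y^2/2)}$.

The operator norm of $G/\sqrt n$ has bounded expectation, so rounding to $S$ lowers $\cH_V$ by $O(\beta^{-2})$. A small error $\delta$ in $\|\x\|_2^2$ can be corrected by resetting $O(\delta n+1)$ of the numbers $\sqrt n\x_i$ to values in a fixed compact subinterval of $(-1,1)$. This lowers $\cH_V$ by $O(\sqrt{\delta+1/n})$. It can also be done within $S$, up to an error $O(1/n)$ in the norm. Since $\beta^{-1}\log|S|\to0$, all limit points of $\mE\max_{\cX(\sqrt q)}\cH_V$ equal $F_\beta+o_\beta(1)$.

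It remains to compare the two functionals. Clearly $\cP_\beta\le\cP+\beta^{-1}\log|S|$. Conversely, $\cP_\beta$ dominates the maximum in (\ref{eq:max}) over $S$-valued controls. As in (\ref{eq:coercive}), its near minimizers therefore have $|\lambda|\le K\beta$. For such $\lambda$ and $\zeta\le\beta$, rounding a control to $S$ lowers the objective in (\ref{eq:max}) by $O(1/\beta)$. Hence $F_\beta=P_\beta(q)+o_\beta(1)$.
\end{proof}

Let $(\lambda_k,\zeta_k)$ attain $P_k(q)$, with solution $\Psi_k$. By (\ref{eq:coercive}), $\zeta_k(s)\le K(q-s)^{-2}$, and $a_k(s)\triangleq\lambda_k-\int_s^q\zeta_k$ is bounded for each $s<q$. By (\ref{eq:control}),
\begin{equation}\label{eq:centered}
\Psi_k(s,x)=\max_m\mE\Big[m(x+W_q-W_s)-V(m)-\frac{a_k(s)}2m^2-\frac12\int_s^q\zeta_k(r)(m-m_r)^2dr\Big],
\end{equation}
so the $\Psi_k$ are locally bounded on $[0,q)\times\mR$. We pass to a subsequence along which $\zeta_k\to\zeta_\infty$ a.e., $a_k\to a$, and $\Psi_k\to\Psi_\infty$ locally uniformly together with all spatial derivatives. The limit solves the PDE in (\ref{eq:pde}) on $[0,q)$ with coefficient $\zeta_\infty$.

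\begin{lemma}\label{lem:positive}
We have $\zeta_\infty>0$ on $(0,q)$.
\end{lemma}
\begin{proof}
Let $\Gamma_k(s)=\mE m_s^2$ for the optimal control in (\ref{eq:max}) at $(\lambda_k,\zeta_k)$. This function is continuous and nondecreasing. Stationarity in $\lambda$ gives $\Gamma_k(q)=q$. View $\zeta_k$ as the distribution function of a measure of mass $k$ on $[0,q]$. First order optimality says that this measure is supported on minimizers of $s\mapsto\int_s^q(\Gamma_k(r)-r)dr$. Every support point $s>0$ therefore satisfies
\[
\Gamma_k(s)=s,\qquad\int_0^s(\Gamma_k(r)-r)\,dr\ge0 .
\]
Suppose that $\zeta_\infty$ vanishes on a maximal interval $[0,q_0)$ with $0<q_0\le q$. Then there are support points $s_k\to q_0$. On $[0,q_0)$, $\Gamma_k$ converges to $\Gamma(s)=\mE\Psi_\infty'(s,W_s)^2$. Thus $\Gamma\le q_0$ and $\int_0^{q_0}(\Gamma(r)-r)dr\ge0$.

On the other hand, $\Gamma(0)=0$ and $\Gamma''(s)=\mE\Psi_\infty'''(s,W_s)^2\ge0$. Convexity gives $\Gamma(s)\le s$, and hence $\Gamma(s)=s$. Then $\Psi_\infty'''=0$, so $\Psi_\infty'(s,\cdot)$ is a nonzero linear function. This contradicts $|\Psi_\infty'|\le1$.
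\end{proof}

The next lemma shows that the boundary index grows at unit speed under the Parisi flow.

\begin{lemma}\label{lem:index}
Suppose that $v(V)$ exists. For $s\in[0,q)$,
\[
\sup_x\Psi_\infty'(s,x)=1,\qquad v\big(\Psi_\infty^*(s,\cdot)\big)=v(V)+q-s .
\]
\end{lemma}
\begin{proof}
Write $h=\Psi_\infty^*(s,\cdot)$ and $a=a(s)$. Constant controls in (\ref{eq:centered}) give $h(y)\le V(y)+ay^2/2$. So $h$ is finite on $(-1,1)$, which proves the first claim.

Let $m$ be a control with mean $y$, and let $\omega\ge0$. Take an independent normal $Z$ and a sign $\sigma$ with $\mE[\sigma|\cG_q]=m$ and $\mE[\sigma Z|\cG_q]=I(m)$. Then
\begin{equation}\label{eq:iso}
\mE[m(W_q-W_s)+\omega I(m)]=\mE[\sigma(W_q-W_s+\omega Z)]\le\sqrt{q-s+\omega^2}\,I(y).
\end{equation}
Also $\mE(1-m^2)\le1-y^2$. Suppose that $V(y)\ge V_0-\omega I(y)-K(1-y^2)$ on $[-1,1]$. Insert this in (\ref{eq:centered}), drop the last term there, let $k\to\infty$, and take Legendre transforms. Since $I$ and $1-y^2$ are concave, we obtain
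\begin{equation}\label{eq:hlow}
h(y)\ge V_0+\frac a2-\sqrt{q-s+\omega^2}\,I(y)-K(1-y^2).
\end{equation}
By continuity, the assumption holds with $\omega=0$ and any $V_0<V(1)$. Hence $h(1)=V(1)+a/2$, which settles the case $V(1)=\infty$. If $V(1)<\infty$, the assumption holds with $V_0=V(1)$ and any $\omega^2>v(V)$. Since $1-y^2=o(I(y))$, (\ref{eq:hlow}) gives the upper bound on the index.

For the lower bound, fix $q'\in(s,q)$. Take $0<\omega^2<v(V)$, or $\omega=0$ if $v(V)=0$. Let $\sigma=\sgn(z+W_{q'}-W_s+\omega Z)$, with $z$ chosen so that $\mE\sigma=y$, and let $m=\mE[\sigma|\cG_{q'}]$. The left side of (\ref{eq:iso}) now equals $\sqrt{q'-s+\omega^2}\,I(y)$. We have $V(m)\le V(1)-\omega I(m)+K(1-m^2)$; when $\omega=0$ this holds because $m=\pm1$. The integral in (\ref{eq:centered}) runs only over $[s,q']$, so its expectation is at most $K(1-y^2)$. Therefore
\[
h(1)-h(y)\ge\sqrt{q'-s+\omega^2}\,I(y)-K(1-y^2).
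\]
Let $y\uparrow1$, and then $q'\uparrow q$ and $\omega^2\uparrow v(V)$.
\end{proof}

\subsection{The SK model}

Let $\cP_{sk}$ be the functional above with $q=1$, $V=0$ and $\lambda=0$, so that the terminal condition is $|x|$. By \cite{AC17}, $\xi_*=\cP_{sk}(\gamma)$ for a nondecreasing integrable minimizer $\gamma$ on $[0,1)$. Let $\Phi$ be the corresponding solution. Let $B$ be a Brownian motion with filtration $(\cF_t)$, and set
\[
dX_t=\gamma(t)\Phi'(t,X_t)\,dt+dB_t,\quad X_0=0,\qquad M_t=\Phi'(t,X_t),\qquad D_t=\Phi''(t,X_t).
\]
It\^o's formula gives $dM=D\,dB$ and $dD=-\gamma D^2dt+\Phi'''dB$. By \cite[Theorem 1.3]{Che}, $d\gamma$ has support $[0,1)$. Consequently (\cite[Proposition 3.2]{Che}, \cite[Lemma 2.9]{Sel}),
\begin{equation}\label{eq:frsb}
\mE M_t^2=t,\qquad\mE D_t^2=1,\qquad\mE D_t=\int_t^1\gamma,\qquad 0\le t<1 .
\end{equation}
Thus
\[
Ug\triangleq\int_0^1g\,dM
\]
is an isometry from $L^2[0,1]$ into $L^2(\mP)$. We write $\|\cdot\|$ for both norms.

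We record three further facts.
\begin{itemize}
\item For $0<t<1$, $X_t$ has a positive density, $\Phi''>0$, and $\Phi'''(t,x)\le0$ for $x>0$ \cite[Lemmas 3.1 and 3.4]{Che}. The last inequality is strict by the strong maximum principle, because $\Phi'(t,\cdot)$ is not linear.
\item The drift of $X$ points away from zero. By Tanaka's formula and Skorokhod's lemma, $|X|$ dominates a reflected Brownian motion pathwise. The same holds for any other order parameter. In particular $X_1\ne0$ and $M_1=\sgn X_1$ a.s.
\item The proof of Lemma \ref{lem:index} applies with $\zeta_k=\gamma\wedge k$. It gives $\sup_x\Phi'(t,x)=1$ and
\begin{equation}\label{eq:skindex}
v\big(\Phi^*(t,\cdot)\big)=1-t .
\end{equation}
\end{itemize}

\begin{lemma}\label{lem:trunc}
We have $\gamma(t)\le K(1-t)^{-2/3}$ and $\cP_{sk}(\gamma\wedge L)\le\xi_*+KL^{-5/4}$ for large $L$.
\end{lemma}
\begin{proof}
Since $M_1=\pm1$, we have $\mE|M_1-M_t|=\mE(1-M_t^2)=1-t$. By (\ref{eq:frsb}) and H\"older's inequality with exponents $6/5$ and $6$,
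\[
\frac{(1-t)^2}2\gamma(t)\le\int_t^1\mE D_r\,dr=\mE[(M_1-M_t)(B_1-B_t)]\le K(1-t)^{4/3}.
\]
So $\gamma\le L$ on $[0,1-\delta]$ with $\delta=KL^{-3/2}$. Let $m$ be the optimal control for $\gamma\wedge L$, which is the final sign of the corresponding diffusion. Using it in (\ref{eq:max}) for $\gamma$ gives
\[
\cP_{sk}(\gamma\wedge L)-\xi_*\le\tfrac12\big(1-\mE m_{1-\delta}^2\big)\int_{1-\delta}^1\gamma .
\]
The integral is $O(\delta^{1/3})$. The factor $1-\mE m_{1-\delta}^2=\mE(m-m_{1-\delta})^2$ is at most four times the probability that the diffusion hits zero during $[1-\delta,1]$. By comparison with reflected Brownian motion, this is $O(\sqrt\delta)$.
\end{proof}

\begin{lemma}\label{lem:compact}
Suppose that $\|Ug_k-\sigma_k\|\to0$ for random variables $|\sigma_k|\le1$. Then $(g_k)$ is relatively compact in $L^2[0,1]$.
\end{lemma}
\begin{proof}
We may assume $\|g_k\|\le2$. The process $D$ is a nonnegative supermartingale. Stopping it when it exceeds $\epsilon$ gives, for $T<1$,
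\[
\mP\big(|U(g_k\1_{[T,1]})|>\sqrt\epsilon\big)\le4\epsilon+\mE D_T/\epsilon .
\]
The variable $U(g_k\1_{[T,1]})$ is within $o(1)$ in $L^2$ of $\sigma_k-\mE[\sigma_k|\cF_T]$, which is bounded by $2$. Since $\mE D_T\to0$, it follows that $\limsup_k\|g_k\1_{[T,1]}\|\to0$ as $T\uparrow1$. After conditioning on $\cF_T$, we may therefore assume that all $g_k$ are supported in $[0,T]$.

Along a subsequence, $g_k=g+e_k$, where $e_k\to0$ weakly and $e_k^2dt$ converges weakly to a measure $\nu$. For a fixed partition of $[0,T]$, the Wiener integrals of $e_k$ over its cells are independent Gaussians whose covariances with $B$ tend to zero. Approximate $D$ by adapted step processes, uniformly in $L^2$ on $[0,T]$. This shows that $Ug_k$ converges in law to
\[
Ug+Z\Big(\int D_t^2\,\nu(dt)\Big)^{1/2},
\]
with $Z$ a standard normal independent of $B$. The limit is bounded by $1$, and $D>0$. Hence $\nu=0$.
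\end{proof}

\section{Orthogonality to the ground states}

Fix $V$ and $q$ as in Theorem \ref{thm:orth}, and an overlap $c$ with $0<|c|\le\sqrt q$. For $\theta>0$ define
\[
E(c,\theta)\triangleq\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mE\max\Big\{\cH(\s)+\theta\cH_V(\x)\ \Big|\ \s\in\mB^n,\ |\s^T\x-c|\le\delta,\ |\|\x\|_2^2-q|\le\delta\Big\}.
\]
Our aim is to show that $E(c,\theta)<\xi_*+\theta E_V(q)$ for some $\theta$.

\subsection{A bound for the coupled systems}

Let $f$ be a step function on $[0,1]$, and put $C(t)=\int_0^tf$ and $\rho(t)=\int_0^tf^2$. We abbreviate $\rho=\rho(1)$, and call $f$ \emph{feasible} if $C(1)=c$ and $\rho\le q$. For feasible $f$, real $\ell$ and $\lambda$, and bounded nondecreasing $\zeta\geq0$, define the trial value
\begin{equation}\label{eq:trial}
\cT(f,\ell,\lambda,\zeta)\triangleq\mE\Psi_{\lambda,\zeta}\Big(\rho,\int_0^1f\,dX+\ell M_1\Big)-\ell c+\frac{\lambda q}2-\frac12\int_\rho^qs\zeta(s)\,ds-\int_0^1\gamma fC\,dt .
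\end{equation}

\begin{proposition}\label{prop:bound}
If some trial value is less than $E_V(q)$, then $E(c,\theta)<\xi_*+\theta E_V(q)$ for some $\theta>0$.
\end{proposition}
\begin{proof}
We first state the vector form of Guerra's bound \cite{Tal,Pan18}. Take $2\times2$ matrices $0=Q_0\preceq\dots\preceq Q_r=\big(\begin{smallmatrix}1&c\\c&q\end{smallmatrix}\big)$ and numbers $0\le\mu_1\le\dots\le\mu_r$. Let $(z_1,z_2)$ be a sum of independent centered Gaussian vectors with covariances $Q_j-Q_{j-1}$. Define $\cR[F]$ by applying the maps $F\mapsto\mu_j^{-1}\log\mE_je^{\mu_jF}$ for $j=r,\dots,1$, where $\mE_j$ integrates the $j$-th vector. (The map is $\mE_j$ if $\mu_j=0$.) With $N(Q)=Q_{11}^2+2\theta Q_{12}^2+\theta^2Q_{22}^2$, the bound is
\begin{equation}\label{eq:guerra}
E(c,\theta)\le\cR\Big[\max_{\sigma=\pm1}\big(\sigma z_1+\theta\psi_\lambda(z_2+\ell\sigma)\big)\Big]-\theta\ell c+\frac{\theta\lambda q}2-\frac14\sum_{j=1}^r\mu_j\big(N(Q_j)-N(Q_{j-1})\big).
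\end{equation}
This is the $\beta\to\infty$ limit of the upper bound in \cite{Pan18}, applied to spins in $\{\pm1\}\times S$ with cascade parameters $\mu_j/\beta$. Indeed, in that interpolation a self-overlap window of width $\delta$ costs $O(\beta\delta)$, and rounding to $S$ requires only $\delta=O(\beta^{-2})$.

If all parameters in such a recursion are at most $L$, then Jensen's inequality at each level gives
\begin{equation}\label{eq:jensen}
\cR[F+F_1]\le\cR[F]+\frac1L\log\widetilde\mE\,e^{LF_1}.
\end{equation}
Here $\widetilde\mE$ refers to the law obtained by the successive exponential tilts in the recursion for $F$.

By continuity we may assume that $\zeta$ is a step function. Fix $\tau>0$, let $L$ be large, and put $\theta=\tau/L$. Let $0\le\gamma_L\le\gamma\wedge L$ be a nondecreasing step function within $L^{-2}$ of $\gamma\wedge L$ in $L^1$. We use a path with two parts.
\begin{itemize}
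\item First $Q=\big(\begin{smallmatrix}t&C(t)\\C(t)&\rho(t)\end{smallmatrix}\big)$ for $t\in[0,1]$, with parameter $\gamma_L(t)$.
\item Then $Q_{22}=s$ grows from $\rho$ to $q$, with parameter $(\zeta(s)\vee\tau)/\theta\ge L$.
\end{itemize}
The increments are positive semidefinite and the parameters are nondecreasing.

Since $\psi_\lambda$ is $1$-Lipschitz, the maximum in (\ref{eq:guerra}) is at most
\[
|z_1|+\theta\psi_\lambda(z_2+\ell\sgn z_1)+2\theta|\ell|\1_{\{|z_1|\le\theta|\ell|\}}.
\]
The second part of the recursion turns this into $|z_1|+\theta\Xi$, where
\[
\Xi=\Psi_{\lambda,\zeta\vee\tau}(\rho,z_2+\ell\sgn z_1)+2|\ell|\1_{\{|z_1|\le\theta|\ell|\}}.
\]
Apply (\ref{eq:jensen}) to the first part with $F=|z_1|$. By Girsanov's theorem, the tilted law of $(z_1,z_2)$ is that of $(X^L_1,\int f\,dX^L)$, where $X^L$ is the SK diffusion for $\gamma_L$. Drop the nonpositive term of order $\theta^2$ that the first part contributes to (\ref{eq:guerra}). This yields
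\[
\frac{E(c,\theta)-\xi_*}\theta\le\frac L\tau\big(\cP_{sk}(\gamma_L)-\xi_*\big)+\frac1\tau\log\widetilde\mE e^{\tau\Xi}-\ell c+\frac{\lambda q}2-\frac12\int_\rho^qs\zeta\,ds-\int_0^1\gamma_LfC\,dt .
\]

Let $L\to\infty$. The first term vanishes by Lemma \ref{lem:trunc}. Driven by the same $B$, the diffusions $X^L$ converge uniformly to $X$. This follows from stability of the PDE on each $[0,T]$, since the total drift after $T$ is at most $\int_T^1\gamma$. We also have $X_1\ne0$ a.s. and $|\Xi|\le K+|\int f\,dB|$, so dominated convergence applies. Finally let $\tau\downarrow0$. The right side tends to $\cT(f,\ell,\lambda,\zeta)$.
\end{proof}

\subsection{Choosing the parameters}

\begin{proposition}\label{prop:choice}
Some trial value is less than $E_V(q)$.
\end{proposition}
\begin{proof}
Suppose that all trial values are at least $E_V(q)$. We show in four steps that $q+v(V)=1$.

\medskip\noindent\underline{1) \textbf{\emph{A fixed point.}}} Fix a large $k$ in the subsequence chosen after Lemma \ref{lem:formula}. Cut $[0,1]$ into cells of length $h=k^{-8}$. Let $\mathcal A$ be the set of feasible functions that are constant on cells. It is compact and convex, and it contains the constant $c$.

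For $g\in L^2[0,1]$, let $T_hg$ equal on each cell the average of $g$ over the \emph{preceding} cell, and zero on the first cell. The restriction of $T_hg$ to $[0,t]$ depends only on that of $g$, and
\begin{equation}\label{eq:delay}
\|(T_hg)\1_{[0,t]}\|\le\|g\1_{[0,t]}\|,\qquad\Big|\int_0^t(T_hg-g)\Big|\le\sqrt{2h}\,\|g\| .
\end{equation}

Let a standard normal $Z$ and a Brownian motion $B'$ be independent of each other and of $B$. Given $f\in\mathcal A$, put $t(s)=\inf\{t\mid\rho(t)>s\}$ and
\[
\begin{array}{lll}
W_s=\int_0^{t(s)}f\,dB,&\cG_s=\cF_{t(s)},&s<\rho,\\[3pt]
W_s=\int_0^1f\,dB+B'_s-B'_\rho,\quad&\cG_s=\sigma\big(B,Z,(B'_r-B'_\rho)_{\rho\le r\le s}\big),\quad&\rho\le s\le q .
\end{array}
\]
Then $W$ is a $(\cG_s)$-Brownian motion. Given also $\ell$ and $\lambda$, let $m$ be the optimal control for $(\lambda,\zeta_k)$, started at time $\rho$ from $\int f\,dX+\ell M_1+hZ$. Put $g=U^*m$, where $U^*$ is the adjoint of $U$. Then
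\[
\|g\|^2\le\mE m^2,\qquad\widehat C(t)\triangleq\int_0^tg=\mE[mM_t].
\]
Consider the finite-dimensional map
\[
(f,\ell,\lambda)\longmapsto\Big(\mathrm{proj}_{\mathcal A}(T_hg),\ \ h^{-2}\big(c-\widehat C(1)\big),\ \ \lambda_k+h^{-2}(\mE m^2-q)\Big).
\]
It has bounded range. It is continuous, because the term $hZ$ gives the terminal position a conditional density given $B$. Brouwer's theorem provides a fixed point, which we use from now on.

\medskip\noindent\underline{2) \textbf{\emph{Bessel's inequality.}}} By convexity, adding $hZ$ does not decrease the expectation in (\ref{eq:trial}). Use the equality case of (\ref{eq:control}) and the identity $\int f\,dX=W_\rho+\int\gamma fM\,dt$. With $R\triangleq\int_0^1\gamma f(\widehat C-C)\,dt$, we get
\[
\cT(f,\ell,\lambda,\zeta_k)\le\mE[mW_q-V(m)]+\frac\lambda2(q-\mE m^2)+\frac12\int_\rho^q\zeta_k(\mE m_s^2-s)\,ds+\ell\big(\widehat C(1)-c\big)+R+h .
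\]
Now use the same $m$ as a control in (\ref{eq:control}) for $(\lambda_k,\zeta_k)$, started from $Y_0=0$, so that $Y_s=W_s+\int_0^s\zeta_km_r\,dr$. Substituting the fixed point values of $\ell$ and $\lambda$ gives
\begin{align}\label{eq:master}
E_V(q)\le{}&P_k(q)+R+h-h^{-2}\big(\widehat C(1)-c\big)^2-\tfrac12h^{-2}(\mE m^2-q)^2\nonumber\\
&-\frac12\int_0^\rho\zeta_k(s)\Big(\mE m_s^2-s+\|m_s-\Psi_k'(s,Y_s)\|^2\Big)ds .
\end{align}

By Lemma \ref{lem:trunc}, the cellwise average of $\gamma$ has $L^2$ norm $O(h^{-1/6})$. Hence $|R|\le Kh^{-1/6}\|\widehat C-C\|_\infty$. Since $\zeta_k\le k=h^{-1/8}$, (\ref{eq:master}) implies that $\widehat C(1)-c$ and $\mE m^2-q$ are $O(\sqrt h)$. By (\ref{eq:delay}), $T_hg$ then has integral $c+O(\sqrt h)$ and squared norm at most $q+O(\sqrt h)$. Correcting its mean and shrinking its mean-zero part moves it into $\mathcal A$ by a distance $O(h^{1/4})$. Therefore
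\begin{equation}\label{eq:close}
\|f-T_hg\|=O(h^{1/4}),\qquad\|\widehat C-C\|_\infty=O(h^{1/4}),\qquad R=O(h^{1/12}).
\end{equation}

For $s<\rho$, put $g_s=g\1_{[0,t(s)]}$. Since $U$ is an isometry, $Ug_s$ is the orthogonal projection of $m_s$ onto the range of $U$. Moreover, $s=\|f\1_{[0,t(s)]}\|^2\le\|g_s\|^2+O(h^{1/4})$ by (\ref{eq:delay}) and (\ref{eq:close}). Thus
\[
\mE m_s^2-s\ge\|m_s-Ug_s\|^2-O(h^{1/4}).
\]
Insert this in (\ref{eq:master}). We have $\rho\ge c^2$, $kh^{1/4}\to0$ and $P_k(q)\to E_V(q)$. Marking the dependence on $k$ by a superscript, we conclude that
\begin{equation}\label{eq:slack}
\int_0^{c^2}\zeta_k(s)\Big(\|m^k_s-Ug^k_s\|^2+\|m^k_s-\Psi_k'(s,Y^k_s)\|^2\Big)ds\longrightarrow0 .
\end{equation}

\medskip\noindent\underline{3) \textbf{\emph{Passing to the limit.}}} By Lemma \ref{lem:positive}, along a further subsequence both norms in (\ref{eq:slack}) tend to zero at some $s_0\in(0,c^2)$. By Lemma \ref{lem:compact}, we may assume that $g^k_{s_0}$ converges in $L^2$ to a function $f$. By (\ref{eq:close}) and the strong convergence of $T_h$ to the identity, $f^k\1_{[0,t^k(s_0)]}\to f$ as well. In particular $\|f\|^2=s_0$.

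From here on, $\rho(t)=\int_0^tf^2$ refers to this limit, and $W$ is the Brownian motion on $[0,s_0]$ defined by $W_{\rho(t)}=\int_0^tf\,dB$. Then $W^k_s\to W_s$ in $L^2$ for each $s\le s_0$. By (\ref{eq:slack}) and Gronwall's inequality, $Y^k_s\to Y_s$ in $L^2$, where
\[
dY_s=\zeta_\infty(s)\Psi_\infty'(s,Y_s)\,ds+dW_s,\qquad Y_0=0 .
\]
The two limits of $m^k_{s_0}$ must agree, so $Uf=\Psi_\infty'(s_0,Y_{s_0})$. Write $\widetilde X_t=Y_{\rho(t)}$. By It\^o's formula the identity reads
\[
\int_0^1f(t)D_t\,dB_t=\int_0^1f(t)\Psi_\infty''(\rho(t),\widetilde X_t)\,dB_t .
\]
Hence, for almost every $t$ with $f(t)\ne0$,
\begin{equation}\label{eq:match}
\Phi''(t,X_t)=\Psi_\infty''(\rho(t),\widetilde X_t)\quad\text{a.s.}
\end{equation}
Conditioning on $\cF_t$ also gives $\Psi_\infty'(\rho(t),\widetilde X_t)=\int_0^tf\,dM$. With $\widetilde\gamma(t)=\zeta_\infty(\rho(t))f(t)^2$, we have
\begin{equation}\label{eq:xtilde}
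d\widetilde X_t=\widetilde\gamma(t)\Psi_\infty'(\rho(t),\widetilde X_t)\,dt+f(t)\,dB_t .
\end{equation}

\medskip\noindent\underline{4) \textbf{\emph{Rigidity.}}} Fix $t\in(0,1)$ at which (\ref{eq:match}) holds. On $[0,t]$ the drifts of $X$ and $\widetilde X$ are smooth in space, with spatial derivatives bounded by integrable functions of time. Their Malliavin derivatives at a time $r<t$ are therefore
\[
\exp\int_r^t\gamma(u)D_u\,du\qquad\text{and}\qquad f(r)\exp\int_r^t\widetilde\gamma(u)D_u\,du ,
\]
where the second formula uses (\ref{eq:match}). Differentiating (\ref{eq:match}) gives, a.s. and for a.e. $r<t$,
\[
\Phi'''(t,X_t)\exp\int_r^t(\gamma-\widetilde\gamma)(u)D_u\,du=\Psi_\infty'''(\rho(t),\widetilde X_t)\,f(r).
\]
The left side is a.s. nonzero. So $f$ has a nonvanishing absolutely continuous version on $[0,t]$, and
\[
f'(r)/f(r)=-(\gamma-\widetilde\gamma)(r)\,D_r .
\]
Everything here is deterministic except $D_r$, which is not a.s. constant. Hence $\widetilde\gamma=\gamma$ a.e. on $[0,t]$, and $f$ equals a constant $\alpha\ne0$ there. Now (\ref{eq:xtilde}) gives $\widetilde X_t=\alpha X_t$. Since $X_t$ has a positive density,
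\[
\Psi_\infty'(\alpha^2t,\alpha x)=\alpha\,\Phi'(t,x)\qquad\text{for all }x\in\mR .
\]
Both gradients are odd with supremum $1$, so $|\alpha|=1$. Thus $t\le s_0<q$, and $\Psi_\infty(t,\cdot)-\Phi(t,\cdot)$ is constant. By Lemma \ref{lem:index} and (\ref{eq:skindex}), $v(V)+q-t=1-t$. This contradicts the hypothesis.
\end{proof}

\subsection{Proof of Theorem \ref{thm:orth} and the exceptional index}\label{sec:end}

\begin{proof}[Proof of Theorem \ref{thm:orth}]
Let $\epsilon\le|c|\le\sqrt q$, where we may assume $\epsilon<\sqrt q$. Propositions \ref{prop:bound} and \ref{prop:choice} give $\theta>0$ with $E(c,\theta)<\xi_*+\theta E_V(q)$. The maximum that defines $E(c,\theta)$ is that of a Gaussian process with variance $O(1/n)$. By Gaussian concentration there are $\delta,\eta>0$ such that, outside an event of exponentially small probability, no pair in the $\delta$-window has both $\cH(\s)\ge\xi_*-\eta$ and $\cH_V(\x)\ge E_V(q)-\eta$. Finitely many such windows cover a neighborhood of $\{\epsilon\le|c|\le\sqrt q\}$. Decreasing $\eta$ completes the proof.
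\end{proof}

The excluded case does occur. Take the TAP potential $V=\Phi^*(q,\cdot)$, which has index $1-q$ by (\ref{eq:skindex}). Lemma \ref{lem:formula} and (\ref{eq:frsb}) give $E_V(q)\le\cP(0,\gamma)=\mE[M_qB_q-V(M_q)]$. By the state evolution analysis in \cite{AMS}, the incremental message passing iterate at time $q$ has empirical law close to that of $M_q$ and energy close to $\mE[M_qB_q]$. It is thus a near optimizer of this relaxation. Its overlap with the final output, which is a near ground state, is close to $q$.

\section{Algorithmic implications}

\subsection{Loss landscape}

\begin{proof}[Proof of Theorem \ref{thm:convex}(a)]
We first show that every solution of (\ref{eq:pde}) satisfies
\begin{equation}\label{eq:ghs}
\Psi''(0,x)\le\Psi''(0,0).
\end{equation}
This is an inequality of GHS type \cite{EMN}; its Ising version is used in \cite{Lop,Che}. For $x>0$ we have $\psi_\lambda'(x)=\sup\{y\in[0,1)\mid V'(y)+\lambda y\le x\}$. This is concave in $x$ because $V'$ is convex. Hence $\psi_\lambda''$ is a symmetric unimodal measure, and it remains so after Gaussian smoothing. For the smoothed terminal condition, $w=\Psi'''$ is odd and bounded, is nonpositive on $x>0$ at time $q$, and solves
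\[
\partial_sw+\tfrac12w''+\zeta\Psi'w'+3\zeta\Psi''w=0 .
\]
The maximum principle on the half-line gives $w\le0$ for $x>0$. Removing the smoothing proves (\ref{eq:ghs}).

Let $(\lambda,\zeta)$ attain $P_k(q)$, and put $p=\frac12\big(\Psi''(0,0)+\lambda-\int_0^q\zeta\big)$. At $q+\delta$, keep $\lambda$ and prepend to $\zeta$ an interval of length $\delta$ on which it vanishes. This replaces $\Psi(0,0)$ by $\mE\Psi(0,\sqrt\delta Z)$, so (\ref{eq:ghs}) gives
\begin{equation}\label{eq:right}
P_k(q+\delta)\le P_k(q)+p\delta\qquad\text{for all }\delta\in(0,1-q).
\end{equation}
At $q-\delta$, delete the initial interval of length $\delta$. This replaces $\Psi(0,0)$ by $\Psi(\delta,0)=\Psi(0,0)-\frac\delta2\Psi''(0,0)+o(\delta)$, so
\begin{equation}\label{eq:left}
P_k(q-\delta)\le P_k(q)-p\delta+o(\delta).
\end{equation}

Suppose that $P_k$ falls strictly below its chord over some $[q_1,q_2]$. Choose $q$ at which $P_k$ minus the chord is smallest. By (\ref{eq:left}), $p$ is at most the slope of the chord. By (\ref{eq:right}), $P_k(q_2)$ is then strictly below the chord, which is impossible. So $P_k$ is concave, and so is its limit $E_V$.
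\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}(b)]
Part (a) applies to $V=0$ and to $V=ub$ for $u>0$. The claim for $f_b$ follows, because $-t_{0x}\sqrt q$ is strictly convex. For $\bar f_b$, define
\[
\Lambda(q,u)\triangleq1-\log u-\frac{E_{ub}(q)-0.9q+\kappa}u .
\]
This is convex in $q$, so it suffices to prove
\begin{equation}\label{eq:dual}
\bar f_b(\sqrt q)=-t_{0x}\sqrt q+\sup_{u>0}\Lambda(q,u)
\end{equation}
and to determine when the supremum is finite. The inequality $-\log z\ge1-\log u-z/u$ gives
\begin{equation}\label{eq:tangent}
\bar f(\x;t_{0x})\ge-t_{0x}\|\x\|_2+1-\log u-\frac{\cH_{ub}(\x)-0.9\|\x\|_2^2+\kappa}u .
\end{equation}
Together with Gaussian concentration, this proves the lower bound in (\ref{eq:dual}). If $E_0(q)-0.9q+\kappa\le0$, then $\Lambda(q,u)\ge1-\log u$ and both sides are infinite.

Suppose that $E_0(q)-0.9q+\kappa>0$. The rounding argument of Lemma \ref{lem:formula} shows that $E_{ub}(q)\to E_0(q)$ as $u\downarrow0$. Also $E_{ub}(q)\ge-ub(\sqrt q)$. So $\Lambda(q,u)\to-\infty$ as $u\to0$ or $u\to\infty$, and the supremum $\Lambda_*$ is attained at some $u_*$. Equivalently,
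\[
E_{ub}(q)-0.9q+\kappa\ge u(1-\log u-\Lambda_*),\qquad\text{with equality at }u=u_* .
\]
With $y=\log u_*+\Lambda_*$, the number $-y$ is therefore a subgradient at $u_*$ of the convex function $u\mapsto E_{ub}(q)$.

We next find near maximizers of $\cH_{u_*b}$ with $b(\x)$ close to $y$. Let $F_\beta(u)$ be the free energy (\ref{eq:pan}) for $V=ub$; one grid $S$ serves for all $u$. This function is convex in $u$. By (\ref{eq:jensen}) with $L=\beta$, treating the sum over $S$ as the last level, it is an infimum of uniformly semiconcave functions. Hence it is differentiable. It converges locally uniformly to $E_{ub}(q)$. Minimizing $F_\beta(u)+uy+(u-u_*)^2$ near $u_*$ thus gives $u_\beta\to u_*$ with $F_\beta'(u_\beta)\to-y$.

Consider the Gibbs measure in (\ref{eq:pan}) at $u_\beta$. By differentiability and a Chernoff bound, $b(\x)$ concentrates at $-F_\beta'(u_\beta)$ as $n\to\infty$ and then $\delta\downarrow0$. Typical samples also have $\cH_{u_\beta b}(\x)\ge F_\beta(u_\beta)-\beta^{-1}\log|S|-o(1)$. Correct their radius and let $\beta\to\infty$. With probability tending to one, we obtain points of $\cX(\sqrt q)$ at which $(b,\cH_{u_*b})$ is arbitrarily close to $(y,E_{u_*b}(q))$.

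At these points $\cH-0.9q+\kappa$ is close to $u_*y+u_*(1-y)=u_*$. So $\bar f+t_{0x}\sqrt q$ is close to $y-\log u_*=\Lambda_*$. This proves (\ref{eq:dual}).
\end{proof}

\subsection{Following the global minimizers}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
We work on the event that $|\cH(\x)|\le2\|\x\|_2^2$ for all $\x$, whose probability tends to one.

(a) Let $f_*=\inf_{r_x\in(0,1)}\bar f_b(r_x)$, which is finite because $\kappa>0$. With probability tending to one, every $\eta$-minimizer has $\bar f(\x;t_{0x})\le f_*+2\eta$. For $\eta\le1$ this bounds $b(\x)$. Jensen's inequality then gives $\|\x\|_2^2\le q_1$ for a constant $q_1<1$. We may assume $\|\x\|_2\ge\epsilon$.

For each $q\in[\epsilon^2,q_1]$, the supremum in (\ref{eq:dual}) is attained or infinite. So there is $u>0$ with $-t_{0x}\sqrt q+\Lambda(q,u)\ge f_*$. By (\ref{eq:tangent}), every $\eta$-minimizer satisfies
\[
\cH_{ub}(\x)\ge E_{ub}(q)-K\big(\eta+|\|\x\|_2^2-q|\big),
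\]
with $K$ depending on $q$. Since $v(ub)=\infty$, Theorem \ref{thm:orth} applies when $\eta$ is small and $\|\x\|_2^2$ lies in a small neighborhood of $q$. Finitely many such neighborhoods cover $[\epsilon^2,q_1]$.

(b) Choose $r_0\in(0,1)$ with $2.9r_0^2\le\kappa/2$. A vector with all entries $r_0/\sqrt n$ has loss at most $-t_{0x}r_0+K$. Put $t_0=t_{0x}$ and
\[
\phi_j(\x)=\bar f(\x;t_j)+t_j+\log(2+\kappa)\ \ge\ t_j(1-\|\x\|_2)\ \ge\ 0 .
\]
For large $t_{0x}$ and $\eta\le1$, the starting point $\x^{(0)}$ therefore has $\|\x^{(0)}\|_2\ge r_0/2$ and $\phi_0(\x^{(0)})\le t_0$. Since $\phi_j\le\bar c\,\phi_{j-1}$, induction shows that the loss decreases by at most $t_j$ in stage $j$. By the Cauchy--Schwarz inequality, the distance traveled in that stage is at most
\[
\sum d\,\|\nabla\bar f\|_2\le\Big(\sum d\Big)^{1/2}(2t_j)^{1/2}\le\sqrt{2A}\,t_j^{-1/4}.
\]
The sum over $j$ tends to zero as $t_{0x}\to\infty$. For large $t_{0x}$, the last iterate $\x$ and its sign vector $\s$ thus satisfy
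\[
\s^T\x^{(0)}\ge\|\x\|_2^2-\|\x-\x^{(0)}\|_2>r_0^2/8 .
\]
By part (a) with $\epsilon=r_0^2/8$, $\s$ is not an $\eta$-ground state.
\end{proof}

\section{Conclusion}

We studied the relaxations behind the CLuP-SK algorithm. Their radial landscapes are strictly convex in $r_x^2$ for all parameter values, which proves the numerical prediction of \cite{Sto}. At each fixed $r_x<1$ and each fixed barrier parameter, however, their near optimizers are asymptotically orthogonal to all near ground states. A well-shaped curve of optimal values therefore need not come from a convergent path of optimizers. Among potentials that have a boundary index, a correlation with the ground states at radius $r_x$ is possible only when that index equals $1-r_x^2$. This gives a concrete necessary condition for the design of barriers.

Several questions remain open. Our gaps come from compactness arguments and may be very small, so they do not conflict with the energies reported in \cite{Sto}. We do not prove that CLuP-SK always misses $\xi_*$. Theorem \ref{thm:alg} leaves open runs that stay away from the global minimizers, and runs whose late stages exceed the step size budget. Finally, our proof uses full replica symmetry breaking for one of the two systems, so it does not cover two arbitrary radii below one.

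\end{document}
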